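# Optimal Graphs for Graphon Neural Networks and the Price of Discriminability

Claude

*Autonomous unpublished manuscript*

## Abstract

A graphon neural network can be run on many finite graphs without changing its coefficients. We ask which graph is best. For Lipschitz graphons, signals and filters, we prove that the best unweighted graph on $n$ nodes has worst-case error of order exactly $n^{-3/4}$. This lies strictly between the rate $n^{-1/2}$ of independently sampled edges and the rate $n^{-1}$ of complete weighted graphs. For filters that are constant on $(-c,c)$, the optimal error is $\min\{n^{-3/4},c^{-1/3}n^{-1}\}$ up to a factor $\log(2/c)$. Thus no choice of unweighted graph avoids a tradeoff between transferability and discriminability. For weighted graphs of average degree $d$, the optimal error is $n^{-1}+d^{-3/2}$, and it drops to $n^{-1}$ once $d$ exceeds a constant times $c^{-2}$.

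## 1 Introduction

The coefficients of a graph neural network (GNN) are independent of its graph, so one model can be deployed on graphs of different sizes. Ruiz et al. (2020) quantified this transferability by comparing GNNs with a limit object, the graphon neural network (WNN). They drew two conclusions. First, the graph can be regarded as an adjustable part of the architecture. Second, transferability appears to compete with discriminability: their filters are constant on an interval $(-c,c)$, and their bound deteriorates as $c$ decreases.

These conclusions lead to a question. If the graph is ours to choose, how well can the best graph reproduce the WNN, and does the tradeoff survive?

Without constraints, the answer is simple. The complete weighted graph obtained by evaluating the graphon on a grid has error $O(1/n)$ for every $c$. But this graph stores about $n^2$ real numbers. We study the two natural ways of making it cheaper, which are to remove the weights and to remove edges. The graph may depend on the graphon and on $c$. It must then serve all networks and all Lipschitz inputs at once.

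**Theorem** (Optimal graphs, informal). *Consider Lipschitz graphons and signals, and Lipschitz filters that are constant on $(-c,c)$, where $c=0$ means no restriction.*

1. *In the worst case over graphons, the best simple graph on $n$ nodes has error $\Theta(n^{-3/4})$ for $c\le n^{-3/4}$. For larger $c$, its error is $c^{-1/3}/n$ up to a factor $O(\log(2/c))$.*
2. *For every nonzero graphon, the best weighted graph of average degree $d$ has error $\Theta(n^{-1}+d^{-3/2})$ if $d\ll c^{-2}$, and $\Theta(n^{-1})$ if $d\gg c^{-2}$.*

Bounds through the operator norm of the graph perturbation cannot give the first result. For the constant graphon $1/2$, every adjacency matrix divided by $n$ differs from the grid discretization by $\pm1/(2n)$ in each entry, and hence by at least $1/(2\sqrt n)$ in operator norm. The graphs constructed here make the perturbation small only on the signals that a WNN can produce.

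Section 2 reviews related work, and Section 3 fixes the definitions. Section 4 states the approximation results, which Section 5 applies to transferability. Section 6 concludes. All proofs follow the references.

## 2 Related Work

Ruiz et al. (2020) proved an $O(n^{-1/2})$ bound for complete weighted graphs, with a constant that depends on $c$ and on eigengaps. Maskey et al. (2023) established linear stability, in operator norm for smooth filters and in Schatten norms for Lipschitz filters. This leads to the rate $1/n$ on those graphs. For independently sampled edges, the bounds decay at best like the inverse square root of the degree (Keriven et al., 2020; Ruiz et al., 2023). Yan et al. (2025) treat deterministic unweighted graphs when the graphon itself is $\{0,1\}$-valued. Le and Jegelka (2023) treat sparse graphs by changing the limit object. These works do not optimize the graph, and the tradeoff in Ruiz et al. (2020, 2023) is inferred from upper bounds.

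Spectral sparsifiers of average degree $d$ have operator error $O(d^{-1/2})$ (Batson et al., 2012), and Krishnagopal (2026) propagates such errors through GNNs. Our weighted construction uses the partial coloring theorem of Reis and Rothvoss (2020), with the linear constraints added by Jambulapati et al. (2024) and Lau et al. (2025). The idea of preserving eigenpairs exactly during sparsification is due to Babecki et al. (2023). Our weighted lower bound adapts the bump argument of Bakhvalov (1959) for randomized quadrature.

Our unweighted construction uses the vector balancing theorem of Banaszczyk (1998), in the form proved by Bansal et al. (2018). Maly and Veselovska (2026) use related rounding to quantize signals on a fixed graph. The perturbation estimates we need are of standard type (Birman and Solomyak, 2003; Aleksandrov and Peller, 2011; Caspers et al., 2014). To our knowledge, the design problem, its optimal rates and the obstruction for simple graphs are new.

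## 3 Preliminary Definitions

### 3.1 Graph neural networks

A *graph shift operator* (GSO) is a real symmetric $n\times n$ matrix $S$ with operator norm $\|S\|\le1$. It has *average degree at most $d$* if it has at most $nd$ nonzero entries. It is *$d$-simple* if $S=s\mathbf A$, where $s>0$ and $\mathbf A$ is the adjacency matrix of a simple graph of maximum degree at most $d$.

A filter $h:[-1,1]\to\mathbb R$ acts as the matrix $h(S)$. A GNN with filters $\mathcal H=\{h_\ell^{fg}\}$ and activation $\rho$ computes

$$
x_\ell^f=\rho\Big(\sum_{g=1}^{F_{\ell-1}}h_\ell^{fg}(S)\,x_{\ell-1}^g\Big),\qquad 1\le\ell\le L,\quad 1\le f\le F_\ell. \tag{1}
$$

We take $F_0=F_L=1$ and $F_\ell=F$ otherwise. The output for input $x$ is written $\Phi(\mathcal H;S;x)$.

### 3.2 Graphons and graphon neural networks

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its shift operator is $(T_WX)(u)=\int_0^1W(u,v)X(v)\,dv$. Substituting $T_W$ for $S$ in (1) defines the WNN $\Phi(\mathcal H;W;X)$.

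Let $u_i=(i-1)/n$. We identify $x\in\mathbb R^n$ with the step function equal to $x_i$ on $[u_i,u_i+1/n)$. Norms and inner products of signals are always those of $L_2([0,1])$, so $\|x\|^2=n^{-1}\sum_ix_i^2$. The ordinary Euclidean norm is written $|z|$.

The samples of a signal $X$ form the vector $X_n=(X(u_i))_i$. The *deterministic graph* of Ruiz et al. (2020), normalized to act as its induced graphon does, has GSO

$$
[T_n]_{ij}=W(u_i,u_j)/n .
$$

## 4 Graphs as Design Parameters

### 4.1 The error of a graph

We work under the following assumptions.

**Assumption 1.** $|W(u,v)-W(u',v')|\le A_1(|u-u'|+|v-v'|)$.

**Assumption 2.** Every filter is $A_2$-Lipschitz and satisfies $|h|\le1$.

**Assumption 3.** The input $X$ is $A_3$-Lipschitz.

**Assumption 4.** The activation is $1$-Lipschitz and $\rho(0)=0$.

Throughout, $C$ denotes a constant that depends at most on $A_1$ and may change from line to line.

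For $0\le c\le1$, let $\mathcal F_c$ be the class of $1$-Lipschitz filters with $|h|\le1$ that are constant on $(-c,c)$. Put $\|X\|_*=\max\{\|X\|,\operatorname{Lip}X\}$. The *error* of a GSO is

$$
e_c(S,W)=\sup_{h\in\mathcal F_c}\ \sup_{\|X\|_*\le1}\ \|h(S)X_n-h(T_W)X\|. \tag{2}
$$

We always have $e_c\le e_0\le3$. Taking $h\equiv1$, and then $X(u)=u$, gives

$$
\|X_n-X\|\le e_c(S,W)\|X\|_*,\qquad e_c(S,W)\ge\frac1{\sqrt3\,n}. \tag{3}
$$

The single number (2) controls all networks.

**Theorem 1** (From filters to networks). *Under Assumptions 1–4, suppose that all filters are constant on $(-c,c)$. Then every GSO $S$ satisfies*

$$
\|\Phi(\mathcal H;S;X_n)-\Phi(\mathcal H;W;X)\|\le\Gamma\,e_c(S,W),
$$

*where $\Gamma=LF^{L-1}(2+A_2)\big(A_3+(1+LA_1A_2)\|X\|\big)$.*

Conversely, (2) is the worst error of a one-layer network with identity activation. ReLU networks attain at least half of it, since $z=\rho(z)-\rho(-z)$. Lower bounds on $e_c$ are therefore lower bounds for GNNs.

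### 4.2 Approximating WNNs on simple graphs

In the next two theorems, the second term of each minimum is infinite when $c=0$. The case $d=n$ places no restriction on the degrees.

**Theorem 2** (Simple graphs, upper bound). *Let $W$ satisfy Assumption 1, let $0\le c\le1$, and let $d$ divide $n$. There is a $d$-simple GSO $S=\mathbf A/d$ on $n$ nodes with*

$$
e_c(S,W)\le C\min\Big\{d^{-3/4},\ \frac{\log(2/c)}{c^{1/3}d}\Big\}.
$$

**Theorem 3** (Simple graphs, lower bound). *There are absolute constants $\kappa,c_0>0$ with the following property. For every $d\ge1$ and $0\le c\le c_0$, there is a $1$-Lipschitz graphon $W$ such that every $d$-simple GSO, on any number of nodes and with any common edge weight, satisfies*

$$
e_c(S,W)\ge\kappa\min\Big\{d^{-3/4},\ \frac1{c^{1/3}d}\Big\}.
$$

The bounds agree up to constants when $c\le d^{-3/4}$, and up to $\log(2/c)$ in general. Neither involves an eigengap.

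The exponent $1/3$ has a geometric origin. A unit eigenfunction whose eigenvalue has modulus at least $c$ is $O(1/c)$-Lipschitz. It can therefore form a spike of width $c^{2/3}$ and height $c^{-1/3}$, but no taller. One edge of weight $1/d$ into this spike changes the shifted signal at its other endpoint by $c^{-1/3}/d$. Theorem 2 balances the edges so that the total error is essentially that of one such edge per node. Theorem 3 shows that this much error can be forced. Finally, eigenvalues smaller than the error can be ignored, and $c=c^{-1/3}/d$ holds at $c=d^{-3/4}$.

### 4.3 Approximating WNNs on sparse weighted graphs

Real weights remove this obstruction, and only the number of edges limits the accuracy.

**Theorem 4** (Sparse weighted graphs). *Let $W$ satisfy Assumption 1, and let $n,d\ge1$.*

*(a) There is a nonnegative GSO $S$ of average degree at most $d$, supported on the edges of $T_n$, with*

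$$
e_0(S,W)\le C\big(n^{-1}+d^{-3/2}\big).
$$

*Whenever $d\ge Cc^{-2}$, the same GSO satisfies $h(S)=h(T_n)$ for every filter that is constant on $(-c,c)$.*

*(b) If $W\not\equiv0$, there is $\kappa_W>0$, depending only on $W$, such that every GSO of average degree at most $d$ satisfies*

$$
e_c(S,W)\ge\kappa_W\big(n^{-1}+d^{-3/2}\big)\qquad\text{for all }0\le c\le\kappa_Wd^{-1/2}.
$$

Part (a) gains a factor $1/d$ over the guarantee of a general spectral sparsifier. Part (b) allows negative weights and highly irregular degrees. Together they locate a threshold at $d\asymp c^{-2}$. Above it, every GNN with filters constant on $(-c,c)$ gives identical outputs on $S$ and on $T_n$.

## 5 Transferability between Designed Graphs

Two graphs designed for the same graphon can be compared through their common WNN.

**Theorem 5** (GNN transferability). *Under the hypotheses of Theorem 1, let $S_1,S_2$ be GSOs on $n_1,n_2$ nodes. Then*

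$$
\|\Phi(\mathcal H;S_1;X_{n_1})-\Phi(\mathcal H;S_2;X_{n_2})\|\le\Gamma\big(e_c(S_1,W)+e_c(S_2,W)\big).
$$

*In particular, every Lipschitz graphon has a sequence of simple graphs, one of each size, for which the right side is at most $C\Gamma(n_1^{-3/4}+n_2^{-3/4})$ with no band restriction on the filters.*

The lower bounds also apply to transfer. By Proposition 1 below, replacing the graphon in (2) by its deterministic graph on $N$ nodes changes the error by at most $C/N$.

These results give the cost of accuracy $\varepsilon$ for unrestricted Lipschitz filters. With weights, the least number of edges is $\Theta(\varepsilon^{-5/3})$ for every nonzero Lipschitz graphon. It is attained with $n\asymp\varepsilon^{-1}$ and $d\asymp\varepsilon^{-2/3}$, whereas the deterministic graph needs order $\varepsilon^{-2}$ edges. Without weights, the least number of nodes is $\Theta(\varepsilon^{-4/3})$ in the worst case.

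They also show how the cost of discriminability depends on the kind of graph. On complete weighted graphs, decreasing $c$ has no effect on the rate. On sparse weighted graphs, it raises the degree needed for lossless transfer like $c^{-2}$. On simple graphs, it raises the optimal error like $c^{-1/3}$, up to a logarithm, until $c$ reaches $d^{-3/4}$.

## 6 Conclusions

We have treated the graph in a GNN as a design variable and determined how accurately it can represent a Lipschitz graphon. For unrestricted Lipschitz filters, the optimal rates are $n^{-3/4}$ for simple graphs and $n^{-1}+d^{-3/2}$ for weighted graphs of average degree $d$. On simple graphs, the tradeoff between transferability and discriminability is unavoidable and has exponent $1/3$.

Two questions remain. We do not know whether the logarithm in Theorem 2 is needed. Also, Theorem 3 is a minimax statement: its graphon depends on $d$ and $c$ and vanishes on much of the square. Graphons bounded away from $0$ and $1$ may admit better simple graphs.

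## Broader Impact

This work is theoretical. Its guarantees are averages over nodes, so they do not exclude large errors on small groups of nodes.

## References

- A. B. Aleksandrov and V. V. Peller. Estimates of operator moduli of continuity. *J. Funct. Anal.* 261, 2011.
- C. Babecki, S. Steinerberger and R. R. Thomas. Spectrahedral geometry of graph sparsifiers. arXiv:2306.06204, 2023.
- N. S. Bakhvalov. On the approximate calculation of multiple integrals. *Vestnik MGU*, 1959. Translated in *J. Complexity* 31, 2015.
- W. Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. *Random Structures Algorithms* 12, 1998.
- N. Bansal, D. Dadush, S. Garg and S. Lovett. The Gram–Schmidt walk: a cure for the Banaszczyk blues. *STOC*, 2018. arXiv:1708.01079.
- J. Batson, D. A. Spielman and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41, 2012.
- M. Sh. Birman and M. Solomyak. Double operator integrals in a Hilbert space. *Integral Equations Operator Theory* 47, 2003.
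- M. Caspers, S. Montgomery-Smith, D. Potapov and F. Sukochev. The best constants for operator Lipschitz functions on Schatten classes. *J. Funct. Anal.* 267, 2014.
- A. Jambulapati, V. Reis and K. Tian. Linear-sized sparsifiers via near-linear time discrepancy theory. *SODA*, 2024.
- N. Keriven, A. Bietti and S. Vaiter. Convergence and stability of graph convolutional networks on large random graphs. *NeurIPS*, 2020.
- S. Krishnagopal. Spectral graph sparsification preserves representation geometry in graph neural networks. arXiv:2605.01136, 2026.
- L. C. Lau, R. Wang and H. Zhou. Spectral sparsification by deterministic discrepancy walk. *SOSA*, 2025. arXiv:2408.06146.
- T. Le and S. Jegelka. Limits, approximation and size transferability for GNNs on sparse graphs via graphops. *NeurIPS*, 2023.
- J. Maly and A. Veselovska. Reliable one-bit quantization of bandlimited graph data via single-shot noise shaping. arXiv:2602.08669, 2026.
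- S. Maskey, R. Levie and G. Kutyniok. Transferability of graph neural networks: an extended graphon approach. *Appl. Comput. Harmon. Anal.* 63, 2023.
- V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. *SODA*, 2020.
- L. Ruiz, L. F. O. Chamon and A. Ribeiro. Graphon neural networks and the transferability of graph neural networks. *NeurIPS*, 2020.
- L. Ruiz, L. F. O. Chamon and A. Ribeiro. Transferability properties of graph neural networks. *IEEE Trans. Signal Process.* 71, 2023.
- M. Yan, C. Kulick and S. Tang. On the convergence and size transferability of continuous-depth graph neural networks. arXiv:2510.03923, 2025.

## Proof of Theorem 1

We first show that the hidden features of the WNN are Lipschitz. Write $h(\lambda)=h(0)+\lambda g(\lambda)$ with $|g|\le A_2$. Assumption 1 gives $\operatorname{Lip}(T_WZ)\le A_1\|Z\|$, so

$$
\operatorname{Lip}(h(T_W)Z)\le\operatorname{Lip}Z+A_1A_2\|Z\|.
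$$

Let $\Pi_\ell=F_0\cdots F_{\ell-1}$, with $\Pi_0=1$. By induction, the WNN features satisfy

$$
\|X_\ell^f\|\le\Pi_\ell\|X\|,\qquad \operatorname{Lip}X_\ell^f\le\Pi_\ell\big(A_3+\ell A_1A_2\|X\|\big).
$$

Hence $\|X_\ell^f\|_*\le\Pi_\ell R$, where $R=A_3+(1+LA_1A_2)\|X\|$.

Let $x_\ell^f$ be the GNN features and put $\delta_\ell=\max_f\|x_\ell^f-(X_\ell^f)_n\|$, so that $\delta_0=0$. Each filter satisfies $\|h(S)\|\le1$ and $h/(1+A_2)\in\mathcal F_c$. Therefore

$$
\|x_\ell^f-X_\ell^f\|\le F_{\ell-1}\delta_{\ell-1}+(1+A_2)\Pi_\ell R\,e_c .
$$

By (3), $\delta_\ell$ is at most the right side plus $\Pi_\ell Re_c$. By induction, both quantities are at most $\ell(2+A_2)\Pi_\ell Re_c$. Since $\Pi_L=F^{L-1}$, the theorem follows. ∎

## Proof of Theorem 2

We use four propositions. Filters are extended to $\mathbb R$ by constants, which preserves their Lipschitz constants. The first proposition follows from a classical Hilbert–Schmidt estimate.

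**Proposition 1.** $e_0(T_n,W)\le(2A_1+1)/n$.

*Proof.* Let $W_n$ be the step graphon with values $W(u_i,u_j)$, so that $\|W-W_n\|_{L_2}\le2A_1/n$. The operator $T_{W_n}$ acts as $T_n$ on step functions. For eigenfunctions $\varphi$ of $T_{W_n}$ and $\psi$ of $T_W$, with eigenvalues $\mu$ and $\lambda$,

$$
|\langle\varphi,(h(T_{W_n})-h(T_W))\psi\rangle|=|h(\mu)-h(\lambda)|\,|\langle\varphi,\psi\rangle|\le|\langle\varphi,(T_{W_n}-T_W)\psi\rangle|.
$$

Summing squares over orthonormal eigenbases gives $\|h(T_{W_n})-h(T_W)\|\le2A_1/n$. Finally, $\|X_n-X\|\le1/n$ and $|h|\le1$. ∎

From here to the end of this proof, write $T=T_n$. Let $(\lambda_k,\varphi_k)$ be orthonormal eigenpairs of $T$, and let $P_t$ project onto the eigenvectors with $|\lambda_k|\ge t$.

**Proposition 2.** *For $0<t\le1$ and every node $i$,*

$$
\sum_k\min\{1,\lambda_k^2/t^2\}\,\varphi_k(i)^2\le Ct^{-2/3}.
$$

*In particular, $\operatorname{rank}P_t\le Ct^{-2/3}$.*

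*Proof.* Let $y=\sum_k\min\{1,|\lambda_k|/t\}z_k\varphi_k$ with $|z|\le1$. Then $\|y\|\le1$, and $y=Ty'$ for some $y'$ with $\|y'\|\le1/t$. Assumption 1 gives $|y_{i+1}-y_i|\le\Lambda/n$, where $\Lambda=\max\{1,A_1\}/t$.

Let $H=\max_i|y_i|$. At least $\min\{n,nH/(2\Lambda)\}$ entries of $y$ have modulus at least $H/2$. Thus

$$
1\ge\tfrac14H^2\min\{1,H/(2\Lambda)\},
$$

which gives $H\le2\Lambda^{1/3}$. Maximizing $|y_i|$ over $z$ proves the inequality. Averaging it over $i$ bounds the rank. ∎

**Proposition 3.** *Let $B$ be an $n\times2n$ matrix whose rows have Euclidean norm at most $R$. There is a simple graph with adjacency matrix $\mathbf A$ such that*

$$
\|(\mathbf A/n-T)Bz\|\le CR\,|z|/n\qquad\text{for all }z\in\mathbb R^{2n}.
$$

*Proof.* We use the Gram–Schmidt walk theorem of Bansal et al. (2018). Given vectors $v_e$ of Euclidean norm at most $1$ and numbers $\sigma_e^0\in[-1,1]$, it provides random signs $\sigma_e$ such that $Y=\sum_e(\sigma_e-\sigma_e^0)v_e$ satisfies $\mathbb Ee^{\theta\cdot Y}\le e^{20|\theta|^2}$ for all $\theta$.

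Assume $R=1$, and denote the rows of $B$ by $b_i^\top$. Let $M$ be $nT$ with its diagonal set to zero. For $i<j$, take

$$
\sigma_{ij}^0=2M_{ij}-1,\qquad v_{ij}=\tfrac12(\mathbf e_ib_j^\top+\mathbf e_jb_i^\top),
$$

where the $\mathbf e_i$ are coordinate vectors. Each $v_{ij}$ has Frobenius norm at most $1$. Setting $\mathbf A_{ij}=\mathbf A_{ji}=(1+\sigma_{ij})/2$ gives $Y=(\mathbf A-M)B$.

Choose $1/4$-nets of the Euclidean unit spheres in $\mathbb R^n$ and $\mathbb R^{2n}$, of sizes at most $9^n$ and $9^{2n}$. The largest singular value of $Y$ is at most twice the maximum of $\alpha^\top Yz$ over these nets. By the subgaussian bound, this maximum has expectation $O(\sqrt n)$. Some outcome therefore satisfies $\|Yz\|=|Yz|/\sqrt n\le C|z|$ for all $z$. The omitted diagonal contributes at most $\|Bz\|\le|z|$. ∎

**Proposition 4.** *Let $S$ be symmetric, $P$ a spectral projector of $T$, and $h$ a $1$-Lipschitz function. Suppose that $\|(S-T)P\|\le\eta$ and $\|TP\|\le\tau$, with $\eta,\tau>0$. Then*

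$$
\|(h(S)-h(T))P\|\le C\eta\,\min\{\log(2+\tau/\eta),\ \log(2+\operatorname{rank}P)\}.
$$

*Proof.* Put $E=S-T$ and $D=h(S)-h(T)$. For subsets of $\mathbb R$, write $Q_J=\mathbf 1_J(S)$ and $P_I=\mathbf 1_I(T)P$.

*First bound.* Let $I$ be an interval and suppose that $\operatorname{dist}(I,J)\ge|I|$. For $\mu\in J$ and $\lambda\in I$, put $g_\lambda(\mu)=(h(\mu)-h(\lambda))/(\mu-\lambda)$, and set $g_\lambda=0$ off $J$. Then

$$
|g_\lambda|\le1,\qquad |g_\lambda-g_{\lambda'}|\le\frac{2|\lambda-\lambda'|}{|I|},\qquad Q_JDP_I=\sum_{\lambda\in I}g_\lambda(S)\,EP_{\{\lambda\}}.
$$

Every partial sum of the operators $EP_{\{\lambda\}}$ has norm at most $\eta$. Summation by parts in increasing order of $\lambda$ gives $\|Q_JDP_I\|\le3\eta$.

Bisect $I_0=[-\tau,\tau]$ repeatedly until the intervals have length at most $\eta$, assigning endpoints so that each level partitions $I_0$. There are $O(\log(2+\tau/\eta))$ levels. Let $3I$ be the closed interval concentric with $I$ and three times as long. Set $J(I_0)=\mathbb R\setminus3I_0$, and set $J(I)=3\hat I\setminus3I$ when $I$ has parent $\hat I$. Then

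$$
DP=\sum_{\text{levels}}\ \sum_IQ_{J(I)}DP_I+\sum_{I\text{ in the last level}}Q_{3I}DP_I .
$$

Each block in the first sum has norm at most $3\eta$. Each block in the second has norm at most $2\eta$, as one sees by subtracting from $h$ its value at the center of $I$. Within a level, the $P_I$ are orthogonal, and each point belongs to at most eight of the sets $J(I)$ and at most four of the sets $3I$. Each level therefore contributes $O(\eta)$.

*Second bound.* Let $K=\operatorname{rank}P\ge1$ and $S'=TP+(\mathrm{Id}-P)S(\mathrm{Id}-P)$. Then $h(S')P=h(T)P$. Moreover, $S-S'=EP+PE(\mathrm{Id}-P)$ has rank at most $2K$ and norm at most $2\eta$.

Caspers et al. (2014) prove that, for self-adjoint operators, $1$-Lipschitz $h$ and $1<p<\infty$, the Schatten norms satisfy

$$
\|h(S)-h(S')\|_p\le C\frac{p^2}{p-1}\|S-S'\|_p
$$

with an absolute constant. Taking $p=2+\log K$ finishes the proof. ∎

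*Proof of Theorem 2.* We begin with $d=n$. By Proposition 1, it suffices to bound $\|(h(S)-h(T))x\|$ for $h\in\mathcal F_c$ and $x=X_n$ with $\|X\|_*\le1$. Such a vector has entries of modulus at most $2$.

*Construction.* Fix $0<\gamma\le1$. Let $P^{(j)}$ project onto the eigenvectors with $2^j\gamma\le|\lambda_k|<2^{j+1}\gamma$, for $j\ge0$. Let $B_1$ have columns $\omega_k\varphi_k$, where

$$
\omega_k=\begin{cases}(\gamma|\lambda_k|)^{1/6},&|\lambda_k|\ge\gamma,\\ \gamma^{-2/3}|\lambda_k|,&|\lambda_k|<\gamma.\end{cases}
$$

By Proposition 2, the squared row norms of $B_1$ are at most

$$
C+C\sum_{j\ge0}(2^{j+1}\gamma^2)^{1/3}(2^j\gamma)^{-2/3}\le C .
$$

Define $B_2$ by $(B_2z)_i=z_0+n^{-1/2}\sum_{l=1}^{i-1}z_l$. Its rows have norm at most $\sqrt2$. Also $x=B_2z$ for $z_0=x_1$ and $z_l=\sqrt n(x_{l+1}-x_l)$, and then $|z|^2\le5$.

Apply Proposition 3 to $B=[B_1\ B_2]$. Set $S=\mathbf A/n$ and $E=S-T$. With $\eta=C_1\gamma^{-1/3}/n$ for a suitable $C_1=C_1(A_1)\ge1$, we obtain

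$$
\|Ex\|\le\eta,\qquad \|EP^{(j)}\|\le2^{-j/6}\eta,\qquad \|ET(\mathrm{Id}-P_\gamma)\|\le\gamma\eta. \tag{4}
$$

These bounds hold simultaneously for all $x$ and $j$. Write $x'=x-P_\gamma x$. Summing the middle bound over $j$ gives

$$
\|EP_\gamma\|\le C\eta,\qquad \|Ex'\|\le C\eta. \tag{5}
$$

*Unrestricted filters.* Take $\gamma=n^{-3/4}$, so that $\eta=C_1\gamma$. Since $|h(\lambda)-h(0)|\le|\lambda|$,

$$
\|(h(S)-h(T))x'\|\le\|Sx'\|+\|Tx'\|\le\|Ex'\|+2\gamma\|x\|\le C\gamma .
$$

The first bound of Proposition 4, applied to each $P^{(j)}$ with $\tau=2^{j+1}\gamma$, gives

$$
\|(h(S)-h(T))P_\gamma\|\le C\gamma\sum_{j\ge0}2^{-j/6}(1+j)\le C\gamma .
$$

Hence $e_0(S,W)\le Cn^{-3/4}$.

*Filters constant on $(-c,c)$, with $c>0$.* Take $\gamma=c/2$. Proposition 2, (5) and the second bound of Proposition 4 give

$$
\|(h(S)-h(T))P_\gamma\|\le C\eta\log(2/c).
$$

It remains to treat $x'$, for which $h(T)x'=h(0)x'$. For $m\ge0$, let $g_m(\mu)=(h(\mu)-h(0))/\mu^m$ when $|\mu|\ge c$, and let $g_m(\mu)=0$ otherwise. Then $|g_{m+1}|\le c^{-m}$ and

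$$
g_m(S)T^mx'=g_{m+1}(S)ET^mx'+g_{m+1}(S)T^{m+1}x'.
$$

The last term has norm at most $2c^{-m}\gamma^{m+1}$, which tends to zero. By (4) and (5), $\|ET^mx'\|\le C\gamma^m\eta$ for all $m\ge0$. Iterating the identity therefore yields

$$
\|(h(S)-h(T))x'\|=\|g_0(S)x'\|\le C\eta\sum_{m\ge0}(\gamma/c)^m\le C\eta .
$$

Hence $e_c(S,W)\le C\log(2/c)/(c^{1/3}n)$. The better of the two graphs proves the theorem for $d=n$.

*General $d$.* Let $n=qd$, and let $S_d$ be the GSO just constructed on $d$ nodes. Put $S=S_d\otimes\mathrm{Id}_q$, which consists of $q$ interleaved disjoint copies and is $d$-simple. As step functions, $h(S)X_d=h(S_d)X_d$ and $\|X_n-X_d\|\le1/d$. Thus $e_c(S,W)\le e_c(S_d,W)+1/d$. ∎

## Proof of Theorem 3

The graphon contains two nested spikes and a region whose nodes should each send a small fraction of one edge to the inner spike. Sending no edge gives the wrong value against the inner spike. Sending a whole edge gives the wrong value against the outer one. Filters turn smooth inputs into these spikes and so expose the error. All constants in this proof are absolute.

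*The graphon.* The symmetric nonnegative tent function of unit norm on an interval of length $l$ has height $\sqrt{3/l}$ and Lipschitz constant $2\sqrt3\,l^{-3/2}$. Let $a,b,f_1,f_2$ be these tents on the first four fifths of $[0,1]$, in that order. For a small constant $0<\beta\le1/8$, set

$$
c_0=\frac\beta{70},\qquad w=\frac15\max\{d^{-1/2},(c/c_0)^{2/3}\},\qquad \nu=\beta w^{3/2},\qquad \theta=\frac{\beta}{25\,d\sqrt w}.
$$

Then $w\le1/5$, $\theta\le\nu$ and $c\le\nu/6$. Let $\psi_1,\psi_2$ be the unit tents centered at $9/10$ with supports of lengths $w$ and $w/2$. Define

$$
K(u,v)=\nu\psi_1(u)f_1(v)+\psi_2(u)\big(\nu f_2(v)+\theta a(v)\big),
$$

$$
W(u,v)=\beta b(u)b(v)+K(u,v)+K(v,u).
$$

This function is nonnegative. Its supremum and Lipschitz constant are at most $C\beta$, uniformly in $w$. Fix $\beta$ so that $W$ is a $1$-Lipschitz graphon. For $r=1,2$,

$$
T_Wf_r=\nu\psi_r,\qquad T_Wa=\theta\psi_2,\qquad T_W\psi_r=\theta\langle\psi_2,\psi_r\rangle\,a\ \text{ on }[0,1/5]. \tag{6}
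$$

Direct integration gives $\langle\psi_1,\psi_2\rangle=5/(4\sqrt2)$, so the Gram matrix of $\psi_1,\psi_2$ has eigenvalues in $[1/9,2]$. The functions $f_1$ and $f_2+(\theta/\nu)a$ are orthogonal, with norms in $[1,\sqrt2]$. The two nonzero singular values of $K$ therefore lie in $[\nu/3,2\nu]$. On $b^\perp$, the nonzero eigenvalues of $T_W$ are these values and their negatives.

Let $S=s\mathbf A$ be $d$-simple, and put $\varepsilon=e_c(S,W)$. Since $\theta$ is comparable to $\min\{d^{-3/4},c^{-1/3}d^{-1}\}$, it suffices to prove $\theta\le C\varepsilon$. We may assume that $\varepsilon\le\theta$.

*Step 1: the edge weight is not small.* Suppose that $\|S\|\le\beta/2$. The filter $h(\lambda)=(\lambda-\beta/2)_+$ belongs to $\mathcal F_c$ and satisfies $h(S)=0$ and $h(T_W)b=\beta b/2$. Then $\varepsilon$ is bounded below by a constant, and we are done. Otherwise, $\|S\|\le sd$ gives

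$$
s\ge\frac{\beta}{2d}. \tag{7}
$$

*Step 2: the first region has little total weight.* The filter

$$
h_c(\lambda)=\operatorname{sign}(\lambda)(|\lambda|-c)_+
$$

belongs to $\mathcal F_c$ and differs from $\lambda$ by at most $c$. By (6),

$$
\|Sa_n\|\le\|h_c(S)a_n\|+c\|a_n\|\le\theta+C\varepsilon+Cc\le C\nu. \tag{8}
$$

*Step 3: the shift is accurate on both spikes.* Let $\chi$ be the continuous odd function that equals $\lambda$ on $[\nu/3,2\nu]$, vanishes on $[0,\nu/6]$ and $[4\nu,\infty)$, and is affine on the two remaining positive intervals. Put $\tilde\chi(\lambda)=\lambda\chi(\lambda)/\nu$. Both $\chi/2$ and $\tilde\chi/10$ belong to $\mathcal F_c$.

Since $f_r\perp b$, the description of the spectrum gives $\chi(T_W)f_r=\nu\psi_r$ and $\tilde\chi(T_W)f_r=T_W\psi_r$. Define $y_r=\nu^{-1}\chi(S)(f_r)_n$, so that $Sy_r=\tilde\chi(S)(f_r)_n$. By the definition of $\varepsilon$,

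$$
\|y_r-\psi_r\|\le C\varepsilon/\nu,\qquad \|Sy_r-T_W\psi_r\|\le C\varepsilon .
$$

Also $\|\psi_r\|_*\le C/\nu$. By (3), the vector $z_r=(\psi_r)_n-y_r$ therefore has norm at most $C\varepsilon/\nu$.

The entries of $S$ and $a_n$ are nonnegative. Taking absolute values pointwise and using (8),

$$
\langle a_n,|Sz_r|\rangle\le\langle Sa_n,|z_r|\rangle\le\|Sa_n\|\,\|z_r\|\le C\varepsilon .
$$

Consequently, the function $\Delta=\sum_{r=1}^2|S(\psi_r)_n-T_W\psi_r|$ satisfies

$$
\langle a_n,\Delta\rangle\le C\varepsilon. \tag{9}
$$

*Step 4: no row is accurate on both spikes.* Fix $u\in[0,1/5]$, and let $i$ be the node whose cell contains $u$.

If $i$ has no neighbor $j$ with $\psi_2(u_j)>0$, then $[S(\psi_2)_n]_i=0$. By (6), $\Delta(u)\ge\theta a(u)$.

If $i$ has such a neighbor, then $\psi_1(u_j)\ge\frac12\sqrt{3/w}$. By (7),

$$
[S(\psi_1)_n]_i\ge\frac{\sqrt3\,\beta}{4d\sqrt w}=\frac{25\sqrt3}{4}\,\theta\ge2\sqrt{15}\,\theta\ge2\theta a(u).
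$$

Since $T_W\psi_1(u)\le\theta a(u)$, again $\Delta(u)\ge\theta a(u)$.

Outside $[0,1/5]$ we have $a=0$, so $\Delta\ge\theta a$ everywhere. By (9) and (3),

$$
C\varepsilon\ge\theta\langle a_n,a\rangle\ge\theta(1-C\varepsilon).
$$

As $\theta\le1$, this gives $\theta\le C\varepsilon$. ∎

## Proof of Theorem 4

We first sparsify while preserving the action on a subspace.

**Proposition 5.** *There is an absolute constant $C_2$ with the following property. Let $k\ge1$, and let $V\subseteq\mathbb R^n$ contain the constant vectors and have dimension at most $2k$. There is a nonnegative GSO $S$, supported on the edges of $T_n$, with at most $2C_2nk$ nonzero entries, such that $S-T_n$ vanishes on $V$ and $\|S-T_n\|\le Ck^{-1/2}$.*

*Proof.* We use Theorem 1.1 of Lau et al. (2025) in the following form. There are absolute constants $\delta>0$ and $m_0$ such that the following holds for $m\ge m_0$. Let $M_1,\dots,M_m$ be symmetric $n\times n$ matrices with $\sum_e(M_e^2)^{1/2}\preceq\mathrm{Id}$, and let $H\subseteq\mathbb R^m$ be a subspace of dimension at least $4m/5$. Then some $\xi\in H\cap[-1,1]^m$ has at least $\delta m$ coordinates equal to $\pm1$ and satisfies $\|\sum_e\xi_eM_e\|\le16\sqrt{n/m}$.

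Let $C_2=\max\{10,m_0\}$ and start from $T_n$. Suppose that the current matrix is symmetric and nonnegative, has row sums at most $1$, and has $m>C_2nk$ edges, counting loops. Write it as $\sum_eM_e$, with one symmetric matrix for each edge. Then $\sum_e(M_e^2)^{1/2}$ is the diagonal matrix of row sums.

Requiring $\sum_e\xi_eM_e$ to vanish on $V$ imposes at most $2nk\le m/5$ linear conditions, so the theorem applies. After changing the sign of $\xi$ if necessary, at least $\delta m/2$ coordinates equal $-1$. The matrix $\sum_e(1+\xi_e)M_e$ is nonnegative and has at most $(1-\delta/2)m$ edges. It has the same action on $V$, and in particular the same row sums.

Repeat until $m\le C_2nk$. The errors $16\sqrt{n/m}$ are dominated by a geometric series with sum $O(k^{-1/2})$. The row sums give $\|S\|\le1$. ∎

*Proof of Theorem 4(a).* If $d<2C_2$, take $S=0$ and enlarge $C$. Otherwise let $k=\lfloor d/(2C_2)\rfloor$. Let $P$ project onto $\min\{k,n\}$ eigenvectors of $T_n$ with the largest eigenvalues in modulus. The rank bound in Proposition 2 gives

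$$
t:=\|T_n(\mathrm{Id}-P)\|\le Ck^{-3/2}.
$$

Let $V$ be spanned by the range of $P$ and the indicators of the $k$ sets $\{i:(r-1)/k\le u_i<r/k\}$. Take $S$ from Proposition 5, and put $E=S-T_n$.

For $x=X_n$ with $\|X\|_*\le1$, the distance from $x$ to $V$ is at most $1/k$. Hence $\|Ex\|\le Ck^{-3/2}$. Since $EP=0$, we have $h(S)P=h(T_n)P$ for every filter. With $x'=x-Px$ and $h\in\mathcal F_0$,

$$
\|(h(S)-h(T_n))x\|\le\|Sx'\|+\|T_nx'\|\le\|Ex\|+2t\|x\|\le Ck^{-3/2}.
$$

Proposition 1 now gives the error bound.

Both matrices preserve the kernel of $P$, and on it they have norm at most $t+\|E\|\le Ck^{-1/2}$. This is less than $c$ when $d\ge Cc^{-2}$ for a large enough constant. In that case, for $h$ constant on $(-c,c)$, both $h(S)$ and $h(T_n)$ act as $h(0)$ on the kernel of $P$. Hence they are equal. ∎

*Proof of Theorem 4(b).* The term $1/n$ comes from (3). For the other term, choose intervals $U,V$ of positive length and $\beta>0$ with $W\ge\beta$ on $U\times V$. Put $D=2d/|U|$. Rows with more than $D$ nonzero entries occupy cells of total length at most $|U|/2$. The remaining points of $U$ form a set $U'$ of measure at least $|U|/2$.

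Divide $V$ into $m=\lceil2D\rceil$ intervals of length $l=|V|/m\le1/d$. Let $Z_1,\dots,Z_m$ be the tents of slope $\pm1$ on these intervals. For each $u\in U'$, at least $m/2$ indices $r$ satisfy $[S(Z_r)_n](u)=0$, whereas $T_WZ_r(u)\ge\beta l^2/4$ for every $r$.

Let $X=\sum_r\sigma_rZ_r$ with independent uniform signs. Then $\|X\|_*\le1$, $\sup|X|\le l/2$, and

$$
\mathbb E\|SX_n-T_WX\|^2=\sum_r\|S(Z_r)_n-T_WZ_r\|^2\ge\frac{|U|}2\cdot\frac m2\Big(\frac{\beta l^2}4\Big)^2\ge\kappa_1^2d^{-3},
$$

where $\kappa_1>0$ depends only on $W$. Fix signs that attain this bound. The filter $h_c$ from the proof of Theorem 3 differs from the identity by at most $c$. Therefore

$$
e_c(S,W)\ge\kappa_1d^{-3/2}-cl\ge\tfrac12\kappa_1d^{-3/2}\qquad\text{for }c\le\tfrac12\kappa_1d^{-1/2}.
$$

Combining this with (3) proves the claim. ∎

## Proof of Theorem 5

Apply Theorem 1 to $S_1$ and to $S_2$, and use the triangle inequality through $\Phi(\mathcal H;W;X)$. For the last statement, take the graphs of Theorem 2 with $c=0$ and $d=n$. ∎
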